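# Exchange Algorithms for Min-Max Convex Semi-Infinite Programming: Finite Termination beyond Strict Convexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The exchange algorithm of Zhang and Wu keeps only the constraints with positive multipliers. It is known to stop when its iterates are bounded and the problem is strictly convex or uniformly nondegenerate. We replace strict convexity by the condition that the families of segments on which the data are flat are nested. The unchanged algorithm then stops whenever its iterates are bounded and a new constraint survives each deletion, as happens when the subproblems have unique solutions. For analytic data with a single nonconstant objective function, nestedness is also necessary for this property to persist under a natural class of perturbations.

We then give a variant that keeps at most $n^2$ constraints besides the initial ones, where $n$ is the number of variables. It stops for every convex objective and all consistent convex constraints that are analytic in the variables, provided that the initial subproblem has a nonempty bounded solution set. For $C^\infty$ constraints, no deletion rule with memory bounded independently of the tolerance has this property.

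**KEYWORDS.** Constraint dropping; exchange method; finite termination; semi-infinite programming

**MATHEMATICS SUBJECT CLASSIFICATION.** 90C34; 90C25; 90C47; 65K05

## 1. Introduction

This article concerns the problem

$$(P)\qquad \min_{x\in\mathbb R^n}\ f(x):=\max\{f_1(x),\dots,f_\ell(x)\}\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in\Omega,$$

in the setting of Zhang and Wu [12].

**Assumption 1.1.**

(a) The index set $\Omega\subset\mathbb R^m$ is nonempty and compact.

(b) Each $f_i$ is convex and of class $C^1$.

(c) Each $g(\cdot,\omega)$ is convex, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times\Omega$.

(d) There are $\hat x\in\mathbb R^n$ and $\eta>0$ with $g(\hat x,\omega)\le-\eta$ on $\Omega$.

An exchange method solves a sequence of relaxations of (P) with finitely many constraints. After each solve it adds constraints that are violated by more than a tolerance $\rho$ and deletes some old ones. Following Lai and Wu [5] and Zhang, Wu and López [13], the algorithm of [12] accepts any such violated constraints and deletes every constraint with a zero multiplier. For bounded iterates, its finite termination is proved in two situations:

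- All $f_i$ are strictly convex, or all $g(\cdot,\omega)$ are strictly convex and their positive multipliers stay away from zero [12, Theorem 3.1].
- The positive multipliers stay away from zero and infinity, the gradients of the $f_i$ with positive multipliers have rank $n$ uniformly, and the new constraint is always retained [12, Theorem 3.2].

Both proofs show that the distance between consecutive iterates would tend to zero. This use of curvature goes back to Topkis [10] and Eaves and Zangwill [3]. Oustry and Cerulli [7] obtain a rate, with constraint dropping and an inexact oracle, for strongly convex objectives and linear constraints.

Without curvature, two remedies are common. One postpones deletions until enough progress has been made [3, 4], which gives up a fixed bound on the size of the subproblems. The other adds a regularizing or proximal term, as in Okuno, Hayashi and Fukushima [6] and Bigi and Tomassini [1]. For problems described by affine functions, exchange algorithms without Haar-type conditions were developed by Watson [11] and by Carasso and Laurent [2]. The latter work with a hierarchy of reference sets. We claim no novelty for the purely linear case.

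Our aim is to determine when constraints can be deleted safely from the unmodified nonlinear subproblems. There are three results.

1. **The algorithm of [12].** It suffices that the flat segments of the data are nested, the iterates are bounded, and a new constraint is retained at each step (Theorem 3.1). Nestedness holds in both strictly convex cases. It also holds, for example, for any differentiable convex objective with affine constraints. Theorems 4.1 and 4.2 give two precise senses in which it cannot be weakened.
2. **Analytic constraints.** Suppose that the initial subproblem has a nonempty bounded solution set. A variant that uses least-norm solutions and retains at most $n^2$ further constraints stops for every convex objective, whichever violated constraints are chosen (Theorem 3.2). No assumption on multipliers, uniqueness or the iterates is needed.
3. **Smooth constraints.** There is a single $C^\infty$ problem in $\mathbb R^3$ on which every deletion rule with a given memory bound can fail once $\rho$ is small (Theorem 4.3).

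Section 2 states the two algorithms, and Section 3 proves their termination. Section 4 contains the converse results and examples, and Section 5 closes with some remarks.

## 2. Algorithm description

For a finite set $B\subset\Omega$, let

$$P[B]:\qquad\min f(x)\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in B.$$

In epigraph form this is a smooth convex program with a Slater point. Hence a feasible $x$ is optimal if and only if there are $\lambda_i\ge0$ and $\nu(\omega)\ge0$ with

$$\begin{gathered}\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nabla f_i(x)+\sum_{\omega\in B}\nu(\omega)\nabla_xg(x,\omega)=0,\\ \lambda_i\,(f(x)-f_i(x))=0,\qquad\nu(\omega)\,g(x,\omega)=0.\end{gathered}\tag{1}$$

Fix $\rho>0$ and an integer $q\ge1$. We first recall the method of [12] in its multiple exchange form.

**Algorithm 2.1 (Zhang and Wu).**

*Step 0.* Take a finite set $\Omega_0\subset\Omega$ and a solution $x^0$ of $P[\Omega_0]$. Put $k=0$.

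*Step 1.* If $g(x^k,\cdot)\le\rho$ on $\Omega$, stop. Otherwise take any nonempty set $N_k$ of at most $q$ indices $\omega$ with $g(x^k,\omega)>\rho$, and put $\bar\Omega_{k+1}=\Omega_k\cup N_k$.

*Step 2.* Compute a solution $x^{k+1}$ of $P[\bar\Omega_{k+1}]$ and multipliers $\lambda^{k+1},\nu^{k+1}$.

*Step 3.* Put $\Omega_{k+1}=\{\omega\in\bar\Omega_{k+1}:\nu^{k+1}(\omega)>0\}$. Increase $k$ by one and return to Step 1.

A *run* is any sequence that these steps can generate. It is *bounded* if $\{x^k\}$ is bounded. We regard $\nu^k$ as a measure on $\Omega$ and write $\sigma^k=(\lambda^k,\nu^k)$ and $v_k=f(x^k)$. For a pair $\sigma=(\lambda,\nu)$, let

$$\mathcal L_\sigma(x)=\sum_i\lambda_if_i(x)+\int_\Omega g(x,\omega)\,d\nu(\omega).$$

For $k\ge1$, the conditions (1) show that $x^k$ solves $P[\Omega_k]$ and that

$$\mathcal L_{\sigma^k}\ge v_k\ \text{ on }\mathbb R^n,\qquad g(x^k,\omega)=0\ \text{ for }\omega\in\Omega_k.\tag{2}$$

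In particular $v_k\le v_{k+1}\le f(\hat x)$. The next lemma is a form of [12, Theorem 2.3 and Lemma 3.1].

**Lemma 2.1.** *Let $k\ge1$.*

(a) *Every $x\in[x^k,x^{k+1}]$ satisfies*

$$\sum_i\lambda^k_i\,|v_{k+1}-f_i(x)|+\int_\Omega|g(x,\omega)|\,d\nu^k(\omega)\le v_{k+1}-v_k.\tag{3}$$

(b) *If $P[\Omega_k]$ has a unique solution, then*

$$N_k\cap\Omega_{k+1}\ne\emptyset.\tag{4}$$

*Proof.* On the segment we have $f_i\le v_{k+1}$, and $g(\cdot,\omega)\le0$ for $\omega\in\Omega_k$. So the left side of (3) equals $v_{k+1}-\mathcal L_{\sigma^k}(x)$, and (a) follows from (2).

If (4) fails, then $\Omega_{k+1}\subset\Omega_k$. The point $x^{k+1}$ solves $P[\Omega_{k+1}]$ and is feasible for $P[\Omega_k]$, so it solves $P[\Omega_k]$. It differs from $x^k$ because it satisfies the constraints in $N_k$. This proves (b). □

The second algorithm breaks ties by the Euclidean norm. Write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $\|x\|<\|y\|$. The set $\{x:x\prec y\}$ is convex. Indeed, if a proper convex combination of two of its points has value $f(y)$, then both points have that value, and so both have norm less than $\|y\|$.

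**Lemma 2.2.** *Suppose that $P[\Omega_0]$ has a nonempty bounded solution set. Then*

$$X=\{x:f(x)\le f(\hat x),\ g(x,\omega)\le0\ \forall\omega\in\Omega_0\}$$

*is compact. For each finite $B\supset\Omega_0$, problem $P[B]$ has a unique solution $x(B)\in X$ of least norm. Moreover, there is $A\subset B\setminus\Omega_0$ with $|A|\le n$ and $x(\Omega_0\cup A)=x(B)$.*

*Proof.* A closed proper convex function with one nonempty bounded sublevel set has only bounded sublevel sets [8, Corollary 8.7.1]. So $X$ is compact, and the solution set of $P[B]$ is a nonempty compact convex subset of $X$.

Let $D$ be the set of feasible points $z$ of $P[\Omega_0]$ with $z\prec x(B)$. The convex sets $D$ and $\{g(\cdot,\omega)\le0\}$, $\omega\in B\setminus\Omega_0$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. This subfamily includes $D$, because the other sets contain $\hat x$. The indices of its remaining members form the required set $A$. □

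Divide the iteration numbers into consecutive *stages* $T=2,3,\dots$, where stage $T$ has length $T^n$. It starts at $b_T$, with $b_2=0$ and $b_{T+1}=b_T+T^n$. For $b_T\le k<b_{T+1}$, define the *checkpoints*

$$c_j(k)=b_T+T^{n-j}\left\lfloor\frac{k-b_T}{T^{n-j}}\right\rfloor,\qquad j=1,\dots,n.$$

Thus $c_j(k)$ is obtained by keeping the first $j$ of the $n$ digits of $k-b_T$ in base $T$. In particular $c_n(k)=k$.

**Algorithm 2.2 (Exchange with checkpoints).**

*Step 0.* Take a finite set $\Omega_0$ as in Lemma 2.2. Put $x^0=x(\Omega_0)$, $A_0=\emptyset$ and $k=0$.

*Step 1.* Proceed as in Step 1 of Algorithm 2.1.

*Step 2.* Put $x^{k+1}=x(\bar\Omega_{k+1})$. Take $A_{k+1}\subset\bar\Omega_{k+1}\setminus\Omega_0$ with $|A_{k+1}|\le n$ and $x(\Omega_0\cup A_{k+1})=x^{k+1}$.

*Step 3.* Put $\Omega_{k+1}=\Omega_0\cup A_{c_1(k+1)}\cup\dots\cup A_{c_n(k+1)}$. Increase $k$ by one and return to Step 1.

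We record three properties of Algorithm 2.2.

(a) Each $c_j(k+1)$ equals $c_j(k)$ or $k+1$. Hence $\Omega_{k+1}\subset\bar\Omega_{k+1}$, so Step 3 only deletes constraints. Also $|\Omega_k|\le|\Omega_0|+n^2$.

(b) For $k\ge1$ we have $\Omega_0\cup A_k\subset\Omega_k\subset\bar\Omega_k$. Hence $x^k=x(\Omega_k)$ and $x^k\prec x^{k+1}$ for all $k$.

(c) A suitable $\Omega_0$ exists whenever (P) has a nonempty bounded solution set. To see this, take a sphere that strictly encloses that set. By compactness, finitely many constraints exclude all points of the sphere at which $f$ is at most the optimal value of (P). By convexity they also exclude all such points outside the sphere.

## 3. Finite termination convergence analysis

We begin with Algorithm 2.1. A segment may consist of a single point, and otherwise we call it *proper*. Let

$$\mathcal S(i,\omega)=\{\text{segments on which }f_i\text{ is constant and }g(\cdot,\omega)\text{ is affine}\}.$$

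**Assumption 3.1 (Nested flat segments).** Of any two families $\mathcal S(i,\omega)$ and $\mathcal S(i',\omega')$, one contains the other.

Under either strict convexity hypothesis of [12], all these families consist of single points, so Assumption 3.1 holds.

We call the data *analytic* if all $f_i$ and all $g(\cdot,\omega)$ are real analytic on $\mathbb R^n$. In that case the assumption is a condition on the linear subspaces

$$E(i,\omega)=\{d:\ \nabla f_i(x)^Td=0\text{ for all }x,\ \text{ and }\nabla_xg(x,\omega)^Td\text{ does not depend on }x\},$$

which we call the *flat spaces*. This follows from the known fact that analytic convex functions are faithfully convex in the sense of Rockafellar [9].

**Lemma 3.1.** *For analytic data, $[u,y]\in\mathcal S(i,\omega)$ if and only if $y-u\in E(i,\omega)$. Thus Assumption 3.1 holds if and only if the flat spaces are totally ordered by inclusion.*

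*Proof.* Let $\varphi$ be convex, analytic and affine on $[u,u+d]$. By analyticity, $\varphi(u+td)=\varphi(u)+ct$ for some $c$ and all real $t$. For each $x$, the inequality $\varphi(u)+ct\ge\varphi(x)+\nabla\varphi(x)^T(u+td-x)$ holds for all $t$, which forces $\nabla\varphi(x)^Td=c$. Apply this to $f_i$ and $g(\cdot,\omega)$. The converse is immediate. □

The *entry time* of $\omega\in\Omega_k$ is the largest $j<k$ with $\omega\notin\Omega_j$, or $-1$ if there is no such $j$. An index with entry time $j\ge0$ belongs to $N_j$ and to $\Omega_{j+1},\dots,\Omega_k$. For an infinite run we put $\bar v=\lim v_k$. Convergence of measures means weak\* convergence.

**Lemma 3.2.** *In an infinite bounded run of Algorithm 2.1, the following hold.*

(a) *The numbers $|\Omega_k|$ and $\nu^k(\Omega)$ are bounded.*

(b) *Let $(x^j,x^{j+1},\lambda^j,\nu^j)\to(u,y,\lambda,\nu)$ along a subsequence. Then $u\ne y$. On $[u,y]$ we have $f_i\equiv\bar v$ whenever $\lambda_i>0$, and $g(\cdot,\omega)\equiv0$ for every atom $\omega$ of $\nu$.*

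*Proof.* Let $L$ be a common Lipschitz constant of the functions $g(\cdot,\omega)$ on a ball containing the iterates. An iterate that satisfies a constraint from $N_j$ is farther than $\rho/L$ from $x^j$. In particular $\|x^{j+1}-x^j\|>\rho/L$.

For the same reason, the points $x^j$, with $j$ ranging over the nonnegative entry times of the members of $\Omega_k$, are $\rho/L$-separated. So the number of these entry times is bounded, and each is shared by at most $q$ members. At most $|\Omega_0|$ members have entry time $-1$. Evaluating (2) at $\hat x$ gives $\eta\,\nu^k(\Omega)\le f(\hat x)-v_1$. This proves (a).

For (b), pass to the limit in (3) at $x=(1-t)x^j+tx^{j+1}$ for each $t\in[0,1]$. □

Let $\Sigma$ be the set of cluster points of $\{\sigma^k\}$. By Lemma 3.2(a), it is nonempty and compact, and its measures have finite support. For a pair $\sigma=(\lambda,\nu)$ with $\nu\ne0$ of finite support, put

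$$\mathcal S(\sigma)=\bigcap\{\mathcal S(i,\omega):\lambda_i>0,\ \nu(\{\omega\})>0\}.$$

This intersection is finite. Under Assumption 3.1 it therefore equals one of the families $\mathcal S(i,\omega)$.

Lemma 3.2(b) says that a limiting step is flat for the multipliers at its start. The next lemma is the key to the first theorem. It looks back to the moment at which the youngest constraint with a nonvanishing multiplier entered, and finds there a step that is not flat for the present multipliers.

**Lemma 3.3.** *Consider an infinite bounded run of Algorithm 2.1 with $v_k<\bar v$ for all $k$. Then every element of $\Sigma$ has a nonzero measure. For each $\sigma'\in\Sigma$ there is $\sigma\in\Sigma$ with $\mathcal S(\sigma)\not\subset\mathcal S(\sigma')$.*

*Proof.* Let $F$ be the set of indices that belong to $\Omega_k$ for all large $k$. It is finite by Lemma 3.2(a), so there is $k_1\ge1$ with $F\subset\Omega_k$ for all $k\ge k_1$. Put $G=\max_\Omega g(x^{k_1},\cdot)>0$. By (2),

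$$v_k\le\mathcal L_{\sigma^k}(x^{k_1})\le v_{k_1}+G\,\nu^k(\Omega_k\setminus F).$$

Consequently

$$\liminf_{k\to\infty}\nu^k(\Omega_k\setminus F)\ge(\bar v-v_{k_1})/G>0,\tag{5}$$

which proves the first assertion.

The members of $F$ have entry times less than $k_1$. In contrast, the least entry time in $\Omega_k\setminus F$ tends to infinity. Indeed, for fixed $J$, each of the finitely many members of $\Omega_J\setminus F$ is missing from some later set $\Omega_j$. So for large $k$ all members of $\Omega_k\setminus F$ have entry time at least $J$.

Now let $\sigma^k\to\sigma'=(\lambda',\nu')$ along a subsequence. List $\Omega_k$ as $\omega^{k,1},\dots,\omega^{k,r}$ in order of nondecreasing entry time. After thinning the subsequence, $r$ is constant and

$$\omega^{k,a}\to\omega^a,\qquad\nu^k(\omega^{k,a})\to\nu_a\qquad(a=1,\dots,r).$$

Let $b$ be the largest $a$ with $\nu_a>0$, so that

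$$\mathcal L_{\sigma'}=\sum_i\lambda_i'f_i+\sum_{a\le b}\nu_a\,g(\cdot,\omega^a).$$

For large $k$ the set $F$ occupies the first $|F|$ places of the list, and (5) gives $b>|F|$. Hence the entry time $j=j(k)$ of $\omega^{k,b}$ tends to infinity. Thinning again, assume that $(x^j,x^{j+1},\sigma^j)\to(u,y,\sigma)$. Then $\sigma\in\Sigma$, and $[u,y]\in\mathcal S(\sigma)$ by Lemma 3.2(b).

For $a\le b$, the index $\omega^{k,a}$ lies in $\Omega_{j+1}\subset\Omega_j\cup N_j$, and $\omega^{k,b}\in N_j$. By (2) and Step 1 of the algorithm,

$$g(y,\omega^a)=0\ \text{ and }\ g(u,\omega^a)\ge0\quad(a\le b),\qquad g(u,\omega^b)\ge\rho.\tag{6}$$

Thus $\mathcal L_{\sigma'}(y)\le f(y)=\bar v$. Passing to the limit in (2) gives $\mathcal L_{\sigma'}\ge\bar v$ everywhere, so $\nabla\mathcal L_{\sigma'}(y)=0$.

Suppose that $[u,y]\in\mathcal S(\sigma')$. Then $\mathcal L_{\sigma'}$ is affine on $[u,y]$, and hence constant there. The function $\sum_i\lambda_i'f_i$ is also constant on $[u,y]$, so (6) gives

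$$0=\mathcal L_{\sigma'}(u)-\mathcal L_{\sigma'}(y)\ge\nu_b\,\rho>0.$$

This contradiction shows that $[u,y]\notin\mathcal S(\sigma')$. □

**Theorem 3.1.** *Under Assumptions 1.1 and 3.1, Algorithm 2.1 has no infinite bounded run in which (4) holds for all large $k$. In particular, it terminates finitely whenever its iterates are bounded and each $P[\Omega_k]$ has a unique solution.*

*Proof.* Assume that such a run exists.

*Case 1: $v_k<\bar v$ for all $k$.* For a segment $I=[u,y]$, let $\Sigma_I=\{\sigma\in\Sigma:I\in\mathcal S(\sigma)\}$. A pair $(\lambda,\nu)\in\Sigma$ lies in $\Sigma_I$ exactly when

$$\sum_i\lambda_i\Big(\max_If_i-\min_If_i\Big)+\int_\Omega\Big[g(u,\omega)+g(y,\omega)-2g\big(\tfrac{u+y}2,\omega\big)\Big]d\nu(\omega)=0.$$

So $\Sigma_I$ is closed.

Let $\mathcal U=\bigcup_{\sigma\in\Sigma}\mathcal S(\sigma)$. The families $\mathcal S(\sigma)$ are totally ordered by inclusion, so the sets $\Sigma_I$, $I\in\mathcal U$, have the finite intersection property. By compactness they have a common element $\sigma'$. Then $\mathcal S(\sigma')=\mathcal U$, contrary to Lemma 3.3.

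*Case 2: $v_k=\bar v$ for all large $k$.* We consider only $k$ so large that $v_k=\bar v$, that (4) holds, and that $\Omega_k\ne\emptyset$. Put $I_k=[x^k,x^{k+1}]$ and $d^k=x^k-x^{k+1}$. By (3), $I_k\in\mathcal S(\sigma^k)$, and $g(\cdot,\omega)$ vanishes on $I_k$ for all $\omega\in\Omega_k$. Multiplying the stationarity condition at $x^{k+1}$ by $d^k$ therefore gives

$$\sum_i\lambda_i^{k+1}\nabla f_i(x^{k+1})^Td^k+\sum_{\omega\in N_k\cap\Omega_{k+1}}\nu^{k+1}(\omega)\nabla_xg(x^{k+1},\omega)^Td^k=0.$$

The second sum is nonempty and has positive weights. So at least one of the following holds.

(α) Some $f_i$ with $\lambda_i^{k+1}>0$ is not constant on $I_k$.

(β) Some $\omega_k\in N_k\cap\Omega_{k+1}$ has $\nabla_xg(x^{k+1},\omega_k)^Td^k\le0$, and hence

$$g(x^k,\omega_k)-g(x^{k+1},\omega_k)-\nabla_xg(x^{k+1},\omega_k)^Td^k>\rho.\tag{7}$$

Either way $I_k\notin\mathcal S(\sigma^{k+1})$, and Assumption 3.1 forces $\mathcal S(\sigma^{k+1})\subset\mathcal S(\sigma^k)$. It follows that

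$$I_j\in\mathcal S(\sigma^{k+1})\qquad\text{for all }j>k.\tag{8}$$

By (8), a function $f_i$ that appears in (α) is constant on all later segments $I_j$. So (α) occurs at most $\ell$ times, and (β) holds for all large $k$.

Take a subsequence along which $(x^k,x^{k+1},\omega_k)\to(u,y,\omega^*)$. By (8), $g(\cdot,\omega_k)$ is affine on $I_j$ for $j>k$. Letting first $j$ and then $k$ tend to infinity along the subsequence shows that $g(\cdot,\omega^*)$ is affine on $[u,y]$. This contradicts the limit of (7).

The last assertion of the theorem follows from Lemma 2.1(b). □

The theorem applies to many problems without strict convexity.

**Corollary 3.1.** *The conclusion of Theorem 3.1 holds under Assumption 1.1 and the following two conditions.*

(i) *At most one $f_i$ fails to be strictly convex; or $f_i(x)=\varphi_i(Mx)$ for all $i$, with strictly convex $\varphi_i$ and one matrix $M$ of any rank.*

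(ii) *There is a convex function $h$ such that each $g(\cdot,\omega)$ is either strictly convex or the sum of an affine function and a nonnegative multiple of $h$.*

*In particular, it holds if $\ell=1$ and the constraints are affine.*

*Proof.* By (i), those $f_i$ that are constant on some proper segment are all constant on the same segments. By (ii), the segments on which $g(\cdot,\omega)$ is affine form one of three nested families: the single points, the segments on which $h$ is affine, or all segments. Hence Assumption 3.1 holds. □

We also recover the two termination theorems of [12], without their bounds on $\nu^k$.

**Corollary 3.2.** *Under Assumption 1.1, Algorithm 2.1 has no infinite bounded run in any of the following cases.*

(a) *No $f_i$ is constant on a proper segment.*

(b) *Every $g(\cdot,\omega)$ is strictly convex, and $\Omega_k\neq\emptyset$ for some $k\ge1$.*

(c) *For some $\delta>0$ and infinitely many $k$, the least eigenvalue of $\sum_i\lambda_i^k\nabla f_i(x^k)\nabla f_i(x^k)^T$ is at least $\delta$.*

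*Proof.* Case (a) contradicts Lemma 3.2(b). So does case (c), because that lemma gives $y\ne u$ and $\sum_i\lambda_i(\nabla f_i(u)^T(y-u))^2=0$.

In case (b), $\mathcal L_{\sigma^k}$ is strictly convex. Every solution of $P[\Omega_k]$ minimizes it, so the solution is unique. Then (4) holds and $\Omega_{k+1}\ne\emptyset$. By induction (4) holds from then on, and Theorem 3.1 applies. □

The nonemptiness of $\Omega_k$ in (b) is used implicitly in [12] as well.

We turn to Algorithm 2.2, for which different constraints need not be related to each other at all.

**Assumption 3.2.** If $f$ is constant and $g(\cdot,\omega)$ vanishes on a proper segment, then $g(\cdot,\omega)$ vanishes on the line through that segment.

This holds for every $f$ if each $g(\cdot,\omega)$ is analytic or strictly convex. It holds for every $g$ if $f$ is strictly convex.

**Theorem 3.2.** *Let Assumptions 1.1 and 3.2 hold, and let $P[\Omega_0]$ have a nonempty bounded solution set. Then Algorithm 2.2 retains at most $|\Omega_0|+n^2$ constraints and terminates finitely. The number of iterations has a bound that depends only on (P), $\Omega_0$ and $\rho$, and not on the choices made in Steps 1 and 2.*

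*Proof.* Let $X$ be the set of Lemma 2.2, and let $L$ be a Lipschitz constant on $X$ for $f$ and all $g(\cdot,\omega)$. Suppose that there are arbitrarily long runs. We shall construct $n+2$ affinely independent points in $\mathbb R^n$.

Fix $\delta>0$. Choose $T$ so large that $X$ does not contain $\lfloor T/2\rfloor$ points with mutual distances greater than $\delta$. Take a run that reaches iteration $b_T+T^n$.

*Choice of nested windows.* Put $k_0=b_T$. Given $k_{j-1}$, where $1\le j\le n$, consider the $\lfloor T/2\rfloor$ candidates

$$k=k_{j-1}+aT^{n-j},\qquad a\text{ odd},\quad1\le a\le T-1.$$

The intervals $[k,k+T^{n-j}]$ are pairwise disjoint. Suppose that each of them contained an $i$ such that $x^i$ is farther than $\delta$ from all $x^h$ with $k_{j-1}\le h<k$. These iterates would contradict the choice of $T$. So some candidate has no such $i$, and we call it $k_j$. Define

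$$\begin{aligned}C_j&=\operatorname{conv}\{x^i:k_j\le i\le k_j+T^{n-j}\}&&(0\le j\le n),\\ K_j&=\operatorname{conv}\{x^i:k_{j-1}\le i<k_j\}&&(1\le j\le n).\end{aligned}$$

Since the distance to a convex set is a convex function, for $j\ge1$ we have

$$K_j\cup C_j\subset C_{j-1},\qquad\operatorname{dist}(z,K_j)\le\delta\quad\text{for all }z\in C_j.\tag{9}$$

Put $B_j=\Omega_0\cup A_{k_1}\cup\dots\cup A_{k_j}$, with $B_0=\Omega_0$. If $k_j\le k<k_j+T^{n-j}$, then $c_l(k)=k_l$ for $1\le l\le j$, so $B_j\subset\Omega_k$. Both $x^k$ and $x^{k+1}$ are feasible for $P[\Omega_k]$. Hence every point of $C_j$ is feasible for $P[B_j]$. Moreover $\Omega_{k_j}=B_j$ for $j\ge1$, because $c_l(k_j)=k_j$ for $l\ge j$.

*A nearly vanishing constraint on each window.* Let $1\le j\le n$ and $D_j=A_{k_j}\setminus B_{j-1}$. Every $z\in K_j$ is feasible for $P[B_{j-1}]$ and satisfies $z\prec x^{k_j}=x(\Omega_0\cup A_{k_j})$. So $z$ violates a constraint from $D_j$. Thus $1\le|D_j|\le n$, and (9) gives

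$$-L\delta<\max_{\omega\in D_j}g(z,\omega)\le0\qquad\text{for all }z\in C_j.\tag{10}$$

Suppose that each $\omega\in D_j$ had a point $z_\omega\in C_j$ with $g(z_\omega,\omega)<-nL\delta$. By convexity and the upper bound in (10), the mean of these points would violate the lower bound in (10). Hence some $\omega_j\in D_j$ satisfies

$$|g(\cdot,\omega_j)|\le nL\delta\quad\text{on }C_j.\tag{11}$$

*Points at which these constraints were violated.* Since $\omega_1\notin\Omega_0$, there is an iterate $u_1$ with $g(u_1,\omega_1)>\rho$. For $j\ge2$, the index $\omega_j$ lies in $\Omega_{k_j}$ but not in $B_{j-1}=\Omega_{k_{j-1}}$. So it was added in between, and there is an iterate $u_j\in K_j\subset C_{j-1}$ with $g(u_j,\omega_j)>\rho$.

Finally, put $u_{n+1}=x^{k_n}$ and $u_{n+2}=x^{k_n+1}$. These two points lie in $C_n$ and are more than $\rho/L$ apart. By (9),

$$u_{j+1},\dots,u_{n+2}\in C_j\qquad(1\le j\le n).$$

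On $C_1$ we also have $f(x^{k_1})\le f\le f(x^{k_1})+L\delta$. The first inequality follows from feasibility for $P[B_1]$, and the second from (9).

*Passage to the limit.* Let $\delta\to0$. By compactness of $X$ and $\Omega$, we may assume that all $u_j$ and $\omega_j$ converge, and we keep the same names for the limits. Then $u_{n+1}\ne u_{n+2}$. For $1\le j\le n$, we have $g(u_j,\omega_j)\ge\rho$. On the set $U_j=\operatorname{conv}\{u_{j+1},\dots,u_{n+2}\}$, the function $f$ is constant and, by (11), $g(\cdot,\omega_j)$ vanishes.

Apply Assumption 3.2 to the lines in $\operatorname{aff}U_j$ through a relative interior point of $U_j$. It shows that $g(\cdot,\omega_j)$ vanishes on $\operatorname{aff}U_j$, so $u_j\notin\operatorname{aff}U_j$. Thus $u_1,\dots,u_{n+2}$ are affinely independent, which is impossible in $\mathbb R^n$. □

Neither this proof nor Lemma 2.2 uses differentiability, and $\hat x$ only has to be feasible. The constant $L$ still exists, since convex functions that are uniformly bounded on a ball are uniformly Lipschitz on any smaller concentric ball.

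For completeness we add the standard Slater estimate for the output. It is a quantitative counterpart of [12, Theorem 3.3].

**Theorem 3.3.** *Let Assumption 1.1 hold, and let $v^*$ be the optimal value of (P). If either algorithm stops at $x$, then $g(x,\cdot)\le\rho$ on $\Omega$ and*

$$0\le v^*-f(x)\le\frac\rho\eta\,\big(f(\hat x)-v^*\big).$$

*Proof.* The point $x$ solves a relaxation of (P), so $f(x)\le v^*$. The point $(\eta x+\rho\hat x)/(\eta+\rho)$ is feasible for (P), so $(\eta+\rho)v^*\le\eta f(x)+\rho f(\hat x)$. □

## 4. Sharpness and examples

Condition (4) cannot be omitted from Theorem 3.1. Minimize $x_2$ subject to $x_2\ge0$, $x_1\le1$ and $x_1\ge-1$, and let $\Omega_0$ consist of the first constraint. For $\rho<1$, the points $x^k=(2(-1)^k,0)$ form an infinite run.

The failures below do not come from such ties. Call a run of Algorithm 2.1 *regular* if it is bounded and each $P[\Omega_k]$ has a unique solution. Where convenient, we identify an index with its constraint function.

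A *perturbation* of (P) is any problem that satisfies Assumption 1.1, has the same objective, and has only constraint functions of the form

$$g(x,\omega)+\varepsilon\|x\|^2+a^Tx+b,\qquad\omega\in\Omega,\quad\varepsilon\ge0.$$

The coefficients need not be small, and one $\omega$ may be used several times. Strict convexity of $f$ or of $g$ is preserved by perturbations. The next theorem shows that, for analytic data with $\ell=1$, nestedness is the weakest sufficient condition that is preserved in this way.

**Theorem 4.1.** *Let Assumption 1.1 hold with analytic data, $\ell=1$ and $f$ nonconstant. Then Assumption 3.1 holds if and only if no perturbation of (P) has an infinite regular run for any $\rho>0$.*

*Proof.* Each flat space of a perturbation is a flat space of (P) or is $\{0\}$. So the "only if" part follows from Lemma 3.1 and Theorem 3.1.

Conversely, suppose that there are $d_1\in E(1,\omega')\setminus E(1,\omega'')$ and $d_2\in E(1,\omega'')\setminus E(1,\omega')$. The function $f$ is invariant under translations along $d_1$ and $d_2$. Take $p_0$ with $c:=\nabla f(p_0)\ne0$, put

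$$p_1=p_0+d_1,\qquad p_2=p_0+d_1+d_2,\qquad p_3=p_0+d_2,$$

and extend $p_k$ with period four. Let $\gamma_k=g(\cdot,\omega')$ for even $k$ and $\gamma_k=g(\cdot,\omega'')$ for odd $k$. Then $\gamma_k$ has a constant derivative in the direction $p_{k+1}-p_k$, whereas $\gamma_{k+1}$ is not affine on $[p_k,p_{k+1}]$.

Choose $\tau_0<0$ with $\kappa:=\nabla f(p_0+\tau_0c)^Tc>0$. Put

$$\tau_k=2^{-k}\tau_0,\qquad\varepsilon_k=\tau_{k+1}-\tau_k>0,\qquad x^k=p_k+\tau_kc,\qquad c_k=\nabla f(x^k).$$

Then $c_k^Td_1=c_k^Td_2=0$, and $c_k^Tc\ge\kappa$ by convexity. For $\Lambda>0$ define

$$\begin{aligned}D_k(x)&=\gamma_k(x)-\gamma_k(x^k)-\nabla\gamma_k(x^k)^T(x-x^k)\ge0,\\ h_k(x)&=D_k(x)+\varepsilon_k\|x-x^k\|^2-\Lambda\,c_k^T(x-x^k).\end{aligned}$$

If $h_k(x)\le0$ and $x\ne x^k$, then $c_k^T(x-x^k)>0$, so $f(x)>f(x^k)$. Thus $x^k$ is the unique solution of $P[\{h_k\}]$, and its multiplier is $1/\Lambda$.

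The function $D_k$ is invariant under translation by $p_{k+1}-p_k$, so $D_k(x^{k+1})=D_k(x^k+\varepsilon_kc)$. The functions $D_k$ are uniformly Lipschitz on bounded sets. Hence there is a constant $C$, independent of $k$ and $\Lambda$, with

$$h_k(x^{k+1})\le\varepsilon_k(C-\Lambda\kappa),\qquad h_k(p_0+c)\le C-\Lambda\kappa.$$

Fix $\Lambda>C/\kappa$. As index set, take the closure of the bounded set of parameters $(\omega,\varepsilon,a,b)$ of the functions $h_k$. This gives a perturbation of (P) with Slater point $p_0+c$. The unique solution of $P[\{h_k,h_{k+1}\}]$ is $x^{k+1}$, and $h_k$ is inactive there.

Finally, $h_{k+1}(x^k)>D_{k+1}(x^k)\ge0$. Along each residue class modulo four, $D_{k+1}(x^k)$ has a positive limit, because $\gamma_{k+1}$ is not affine on $[p_k,p_{k+1}]$. So we can choose $0<\rho<\inf_kh_{k+1}(x^k)$. Then $\Omega_k=\{h_k\}$ and $N_k=\{h_{k+1}\}$ define an infinite regular run. □

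For $\ell\ge2$, the maximum in the objective can cause failure even when all constraints are affine.

**Theorem 4.2.** *Let $E_1,E_2$ be subspaces of a hyperplane $H\subset\mathbb R^n$, neither containing the other. There is a problem satisfying Assumption 1.1, with two convex quadratic functions $f_1,f_2$ and affine constraints, whose flat spaces are exactly $E_1$ and $E_2$ and which has an infinite regular run for every $\rho\le4$.*

*Consequently, a family of subspaces of $H$ is totally ordered by inclusion if and only if no problem that satisfies Assumption 1.1, has analytic data, and has all its flat spaces in that family admits an infinite regular run.*

*Proof.* Take $d_1\in E_1\setminus E_2$ and $d_2\in E_2\setminus E_1$. Extend them to a basis of $H$, and then of $\mathbb R^n$. Write the coordinates as $x=(s,r,t)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$.

Let $Q_i$ be a positive semidefinite quadratic form on $H$ with kernel $E_i$, scaled so that $Q_1(s,0)=s_2^2$ and $Q_2(s,0)=s_1^2$. Put $f_i=t+Q_i(s,r)$. With affine constraints, the flat spaces are $E_1$ and $E_2$.

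Let $p_0,p_1,p_2,p_3$ be $(1,1),(-1,1),(-1,-1),(1,-1)$, extended with period four. Put $\varepsilon_k=2^{-k}$ and $a_k=p_k+(1-\varepsilon_k)p_{k+1}$. The entries of $a_k$ have the signs of those of $p_k$, and their absolute values are $\varepsilon_k$ and $2-\varepsilon_k$. As constraint functions take all $-r_j$, all

$$h_k(x)=a_k^T(p_k-s)+\Lambda\sum_jr_j-6\varepsilon_k-t,$$

and the four limits of the $h_k$. A point with $r>0$ and large $t$ is a Slater point.

Let $\Omega_k$ consist of $h_k$ and all $-r_j$. At $x^k=(p_k,0,-6\varepsilon_k)$, the conditions (1) for $P[\Omega_k]$ determine the multipliers as

$$\nu(h_k)=1,\qquad\lambda_1=\tfrac12|a_{k,2}|,\qquad\lambda_2=\tfrac12|a_{k,1}|,\qquad\nu(-r_j)=\Lambda+\sum_i\lambda_i\frac{\partial Q_i}{\partial r_j}(p_k,0).$$

All of them are positive if $\Lambda$ is a sufficiently large constant. Hence $x^k$ is optimal, and every solution has $r=0$ and $h_k=0$. On $\{r=0\}$ the Lagrangian is a strictly convex function of $s$ alone, so $x^k$ is the only solution.

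Using $\|p_k\|^2=2$, $p_k^Tp_{k+1}=0$ and $p_{k+2}=-p_k$, we find

$$h_k(x^{k+1})=-\varepsilon_k<0,\qquad h_{k+1}(x^k)=4+4\varepsilon_{k+1}>\rho.$$

So $N_k=\{h_{k+1}\}$ gives an infinite regular run. The last assertion now follows with Lemma 3.1 and Theorem 3.1. □

Choosing a most violated constraint does not repair Algorithm 2.1, as the next example shows.

**Problem 1.** Let $x=(s,t)\in\mathbb R^2\times\mathbb R$, and let $p_j$ and $\varepsilon_k$ be as in the last proof. Let $(\alpha_j,\beta_j)$ be the affine coordinates of $s$ in which $p_j,p_{j+1},p_{j+2},p_{j+3}$ are $(0,0),(2,0),(2,2),(0,2)$. Take $f=t$, $\Omega=\{0,1,2,3\}\times[0,1]$ and

$$g(x,(j,\varepsilon))=(4+18\varepsilon)^{1/9}\Big[\beta_j^2+\varepsilon\big((\alpha_j-\beta_j)^2+\beta_j^2\big)-10\varepsilon-t\Big].$$

The point $x^k=(p_k,-10\varepsilon_k)$ is the unique solution for the single index $\omega^k=(k\bmod4,\varepsilon_k)$. At $x^k$ the bracket has the following values.

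| $j$ (mod 4) | $k-1$ | $k$ | $k+1$ | $k+2$ |
|---|---|---|---|---|
| bracket | $10\varepsilon_k-6\varepsilon$ | $10\varepsilon_k-10\varepsilon$ | $4+10\varepsilon_k-2\varepsilon$ | $4+10\varepsilon_k-6\varepsilon$ |

The first entry, at $\varepsilon=2\varepsilon_k$, shows that $\omega^{k-1}$ is strictly satisfied at $x^k$ and is deleted. The third entry is the largest. For $j\equiv k+1$, the logarithmic derivative of $g(x^k,(j,\varepsilon))$ in $\varepsilon$ is

$$\frac2{4+18\varepsilon}-\frac2{4+10\varepsilon_k-2\varepsilon}.$$

It changes sign from positive to negative at $\varepsilon=\varepsilon_{k+1}$. So $\omega^{k+1}$ is the unique most violated index, and its violation exceeds $4$. For $\rho\le4$ the run is infinite and $v_k\to0$. Yet $v^*\ge1$, because the constraints with $\varepsilon=0$ give $t\ge\max\{\beta_0^2,\beta_2^2\}$, and $\beta_0+\beta_2=2$.

The three constructions above have analytic constraints, so Algorithm 2.2 terminates on them. Our last example shows that smoothness cannot take the place of analyticity in Theorem 3.2, whatever deletion rule with bounded memory is used.

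**Problem 2.** Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For $x=(s,t)\in\mathbb R^2\times\mathbb R$, take $f=t$ and

$$\begin{gathered}\Omega=\{(e,p,\varepsilon)\in\mathbb R^2\times\mathbb R^2\times[0,1]:\|e\|=1,\ \|p\|\le2\},\\ g(x,(e,p,\varepsilon))=\psi(e^Ts-1)+\varepsilon\|s-p\|^2-40\varepsilon-t.\end{gathered}$$

Assumption 1.1 holds, with $\hat x=(0,1)$.

**Theorem 4.3.** *Let $w\ge2$ be an integer, $R=1/\cos(\pi/(w+1))$ and $0<\rho\le\psi(R-1)$. Replace Step 3 of Algorithm 2.1 by any rule that retains at most $w$ members of $\bar\Omega_{k+1}$. Then Problem 2 has an infinite bounded run in which every subproblem solved has a unique solution.*

*Proof.* Note that $1<R\le2$, and put $\varepsilon_k=2^{-k}$. We construct indices $\omega^k=(e_k,p_k,\varepsilon_k)$ with $\|p_k\|=R$ and $e_k^Tp_k\le1$. For such an index, $x^k=(p_k,-40\varepsilon_k)$ is the unique solution of $P[\{\omega^k\}]$. Start with any unit vector $e_0$, $p_0=-Re_0$ and $\Omega_0=\{\omega^0\}$.

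Suppose that the rule has retained $\Omega_k\subset\{\omega^0,\dots,\omega^k\}$. Put $e_{k+1}=p_k/R$. This vector and the vectors $e_j$ with $\omega^j\in\Omega_k$ are at most $w+1$ points of the unit circle. They leave free an open arc of length at least $2\pi/(w+1)$. Let $p_{k+1}$ be $R$ times the midpoint of that arc. Then $e^Tp_{k+1}\le1$ for each of these vectors $e$.

For $\omega^j\in\Omega_k$ we obtain

$$g(x^{k+1},\omega^j)\le16\varepsilon_j-40\varepsilon_j+40\varepsilon_{k+1}\le-4\varepsilon_j<0.$$

So $x^{k+1}$ is the unique solution of $P[\Omega_k\cup\{\omega^{k+1}\}]$. Moreover,

$$g(x^k,\omega^{k+1})\ge\psi(R-1)+40(\varepsilon_k-\varepsilon_{k+1})>\rho.$$

Hence $N_k=\{\omega^{k+1}\}$ is admissible in Step 1, and the run continues. □

## 5. Concluding remarks

The memory that an exchange method needs depends on how the data can be flat. If the flat segments are nested, the constraints with positive multipliers suffice for every regular run. For analytic constraints they may not suffice, but $n^2$ constraints beyond a suitable initial set always do. For general smooth constraints, no number independent of the tolerance is enough.

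Our termination proofs use compactness and give no explicit iteration count, and we make no claim about the practical speed of Algorithm 2.2. We do not know whether $n^2$ can be reduced to $O(n)$. For $\ell\ge2$, Theorem 4.2 establishes sharpness only in terms of the flat spaces, and a characterization for each fixed objective remains open.
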